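# A SHORT PROOF OF NEIGHBOR-LOCAL REGRET FOR PARAMETER-FREE HEAVY-TAILED GRAPH-UNIMODAL BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the regret theorem for APR-LOCAL, a parameter-free policy for graph-unimodal bandits with symmetric heavy-tailed rewards (Anonymous, 2027). The policy and the assumptions are unchanged. One conditional Chebyshev inequality shows that the resampled-median-of-means (RMM) endpoints are accurate. One round in each dyadic epoch shows that a suboptimal leader cannot complete a late epoch unless a score or an index has failed. The same proof covers the certified and practical settings, and it evaluates the sample threshold at the full gap $\Delta_j$ instead of $\Delta_j/2$.

## 1 INTRODUCTION

When the means of a bandit are unimodal on a known graph, only the neighbors of the best arm should contribute regret that grows with time. Anonymous (2027), called *the source paper* below, proves that APR-LOCAL achieves this for symmetric rewards with unknown finite $(1+a_i)$-th moments. The policy chooses a leader by median-of-means (MoM) scores and then compares RMM indices in that leader's neighborhood.

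The original proof has two demanding parts. The first bounds the upper tail of an endpoint built from ratios. It treats numerators and denominators separately, using the von Bahr–Esseen inequality, an independence lemma, and a table of exact binomial probabilities for each setting. We clear the denominators. What remains is an average of independent symmetric variables, for which Chebyshev's inequality suffices.

The second part shows that a suboptimal arm leads finitely often in expectation. It builds pathwise selection bounds for every leader, divides the leader's occurrences according to how often its best neighbors have been sampled, and bounds the two classes by different arguments. We examine only the last selection of the most selected arm in an epoch. At that round both this arm and the leader have many samples. If the selected arm is better than the leader, the scores are in the wrong order. Otherwise the indices are.

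This paper contributes:

1. An endpoint bound for both settings whose arithmetic can be checked by hand.
2. An ascent proof that needs no selection bounds under suboptimal leaders and no information about the better neighbor's sample count.
3. A complete proof of the source paper's main result (its Theorem 4), which also gives its practical and global-clock versions (Theorems 32 and 6 and Corollary 33).

No result from the bandit or RMM literature is assumed.

## 2 RELATED WORK

**Heavy-tailed bandits and APR-LOCAL.** Bubeck et al. (2013) obtain logarithmic regret from robust indices when the moment parameters are known. Genalti & Metelli (2026) study what is attainable when they are unknown and rewards need not be symmetric. The policy and theorem considered here belong to the source paper. So does the device of weighting a failure probability by the length of its epoch, which we use in Lemma 3.

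**Sign resampling.** The RMM endpoint and its description as an inverted rank test are due to Tamás et al. (2024; 2025), building on Csáji et al. (2015). Our coverage proof is their exchangeability argument, included for completeness. We use the test description for accuracy as well. The moment estimate in that step is classical symmetrization and truncation.

**Leader analyses.** The leader clock and forced pulls come from OSUB (Combes & Proutiere, 2014). The division into occurrences with many and few samples of the best neighbors also appears in Trinh et al. (2020). As we recall it, the OSUB analysis finds a frequently pulled neighbor by pigeonhole within one case of such a division.

The closest precedent for our ascent argument is Saber et al. (2020). They observe that if a suboptimal leader and the pulled arm are both well estimated, then a better neighbor is underestimated. Their proof concerns Gaussian and Bernoulli rewards and uses inequalities between pull counts specific to their indices. We need that observation at just one round per epoch, which pigeonhole supplies.

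The final count is the usual UCB argument (Auer et al., 2002). Comparing both indices directly with the larger mean, which gives the full gap, is also standard (Lattimore & Szepesvári, 2020).

## 3 SETTING AND ENDPOINT BOUNDS

### 3.1 SYMMETRIC REWARDS ON A UNIMODAL GRAPH

The arms are the $K\ge2$ vertices of a known undirected graph with maximum degree $\gamma$. Let $\mathcal N(i)$ be the set of neighbors of $i$. Arm $i$ produces i.i.d. rewards $X_{i,1},X_{i,2},\dots$ with mean $\mu_i$. For unknown $a_i\in(0,1]$ and $M_i<\infty$,

$$X_{i,1}-\mu_i\ \text{is symmetric},\qquad \mathbb E|X_{i,1}-\mu_i|^{1+a_i}\le M_i. \tag{1}$$

*Graph unimodality* means that there is a unique best arm $i^\star$ and that each other arm has a strictly better neighbor. In particular $2\le\gamma+1\le K$. Put $\Delta_i=\mu_{i^\star}-\mu_i$, and let $R_T$ be the sum of the gaps of the first $T$ pulls.

The two settings of the source paper use the following constants.

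| Setting | Rank $m$ | Groups $k$ | Run-time group size $g_{\min}$ | Analysis group size $g$ | Budget scale $c$ |
|---|---|---|---|---|---|
| Certified | 4 | 21 | 3 | 3 | $1$ |
| Practical | 8 | 9 | 1 | 6 | any fixed $c\ge1$ |

For $x>0$, its accuracy scale, which the policy never uses, is

$$h_j(x)=\max\left\{g,\ \left\lceil\left(\frac{12\cdot4^{1+a_j}M_j}{x^{1+a_j}}\right)^{1/a_j}\right\rceil\right\}. \tag{2}$$

Every median below has an odd number of entries, and every partition of a sample is deterministic. For odd $n$, write $B_n(\beta)=\mathbb P\{\mathrm{Bin}(n,\beta)>n/2\}$. The symbol $\log$ denotes the natural logarithm.

### 3.2 THE BASE ENDPOINT

Divide a sample $X=(X_n)$ from one arm into $k$ nonempty, nearly equal groups. Let $\langle\cdot\rangle_H$ denote the average over group $H$. Independently of the sample and of each other, draw vectors $\alpha_1,\dots,\alpha_{m-1}$ of independent fair signs and a uniform permutation $\pi$ of $\{0,\dots,m-1\}$. With products taken coordinatewise, set

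$$\widehat\mu=\operatorname{med}_H\langle X\rangle_H,\qquad V_{H,v}=\frac{\widehat\mu-\langle\alpha_vX\rangle_H}{1-\langle\alpha_v\rangle_H},\qquad U=\max_{1\le v<m}\operatorname{med}_HV_{H,v}. \tag{3}$$

A nonzero numerator divided by zero is the infinity of the same sign. The ratio $0/0$ is $+\infty$ if $\pi(v)>\pi(0)$ and $-\infty$ otherwise.

**Lemma 1 (Base tails).** *In either setting, a base endpoint of arm $j$ satisfies $\mathbb P\{U<\mu_j\}\le1/m$. If each group has at least $h_j(x)$ observations, then also $\mathbb P\{U\ge\mu_j+x\}\le1/m$.*

Section A proves both bounds by comparing the medians of the group averages of $\alpha_v(X-\theta)$ and $X-\theta$, first at $\theta=\mu_j$ and then at $\theta=\mu_j+x$.

### 3.3 AMPLIFIED INDICES

For integers $r,q,z\ge0$, let

$$w(z)=(z+1)[1+\log(z+1)]^2,\qquad p_{r,q}=\frac1{c\,2^{q+1}w(r)w(q)},$$

and let $L_{r,q}$ be the least odd $L$ with $B_L(1/m)\le p_{r,q}$.

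The index $U_j(r,q)$ defaults to $+\infty$ if $2^r<kg_{\min}L_{r,q}$. Otherwise the first $2^r$ rewards of arm $j$ are divided into $L_{r,q}$ nearly equal samples, and $U_j(r,q)$ is the median of their independently randomized base endpoints. We regard all rewards, signs and permutations as drawn in advance. Each index is then defined whether or not the policy uses it.

Let $u_j(x,q)$ be the least power of two such that

$$2^r\ge k\,h_j(x)L_{r,q}\qquad\text{whenever }2^r\ge u_j(x,q). \tag{4}$$

This is the source paper's threshold. It is nonincreasing in $x$ and nondecreasing in $q$, because $h_j(x)$ and $L_{r,q}$ are.

When $2^r\ge u_j(x,q)$, the default is not used, and each group has at least $\lfloor\lfloor2^r/L_{r,q}\rfloor/k\rfloor\ge h_j(x)$ observations. A median errs on one side only if a majority of its entries do. Since the base endpoints are independent, Lemma 1 and binomial domination (Lemma 7) give

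$$\begin{aligned}\mathbb P\{U_j(r,q)<\mu_j\}&\le p_{r,q}&&\text{for all }r,q,\\ \mathbb P\{U_j(r,q)\ge\mu_j+x\}&\le p_{r,q}&&\text{if }2^r\ge u_j(x,q).\end{aligned} \tag{5}$$

**Lemma 2 (Threshold growth).** *With $A=48k\,h_j(x)$, we have $u_j(x,q)\le2A\,[q+\log_2(2cA^2)]$.*

The calculation is in section B.

## 4 EPOCH FAILURES AND GRAPH-LOCAL REGRET

### 4.1 INDEX INVERSIONS

For arms with $\mu_j<\mu_b$, define the event

$$E_q(j,b)=\bigl\{U_j(r,q)\ge U_b(r',q)\text{ for some }r,r'\ge0\text{ with }2^r\ge u_j(\mu_b-\mu_j,q)\bigr\}.$$

It says that the worse arm has enough samples and still matches or beats the index of the better arm. There is no condition on the better arm's sample size. The event ranges over all eligible prefixes, so it covers those that the policy chooses adaptively.

**Lemma 3 (Summable inversions).** *If $\mu_j<\mu_b$, then $\sum_{q\ge0}2^q\,\mathbb P(E_q(j,b))\le4/c$.*

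*Proof.* If $U_j(r,q)\ge U_b(r',q)$, then $U_j(r,q)\ge\mu_b$ or $U_b(r',q)<\mu_b$. By (5) and separate union bounds over $r$ and $r'$, we get $\mathbb P(E_q(j,b))\le2\sum_rp_{r,q}$. The series is therefore at most $c^{-1}(\sum_z1/w(z))^2$. Finally, $\sum_{z\ge0}1/w(z)\le1+\int_0^\infty dz/w(z)=2$. □

### 4.2 POLICY, ASCENT AND REGRET

The score $S_j(r)$ is the median of $k_r$ group means, formed from nearly equal groups of the first $2^r$ rewards of arm $j$. Here $k_r$ is the least odd integer at least $8\log(2^{4r+1})$, reduced if necessary to the largest odd integer not exceeding $2^r$.

**APR-LOCAL.** The policy first pulls every arm once. In each later round, let $N_j$ be the number of earlier pulls of arm $j$, and put $r_j=\lfloor\log_2N_j\rfloor$.

1. The leader $i$ maximizes $S_i(r_i)$ over all arms. If this is the $s$-th round led by $i$, the round belongs to *epoch* $q=\lfloor\log_2s\rfloor$ of that leader.
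2. If $s\equiv1\pmod{\gamma+1}$, the round is *forced* and $i$ is pulled.
3. Otherwise the policy pulls a maximizer of $U_j(r_j,q)$ over $j\in\{i\}\cup\mathcal N(i)$.

The proof does not depend on how ties between arms are broken. Let $\ell_i\in\{0,1,\dots,\infty\}$ be the total number of rounds led by $i$ when the policy runs forever.

**Lemma 4 (Ascent).** *If $i\ne i^\star$, then $\mathbb E\ell_i<\infty$.*

Section C shows that if $i$ completes a late epoch $q$, then one round of that epoch exhibits an index inversion or a score error on a prefix of length at least $2^q/(4K)$. Both probabilities are summable against $2^q$.

**Theorem 5 (Neighbor-local regret).** *Assume (1) and graph unimodality. In either setting and for all $T\ge K$, APR-LOCAL satisfies*

$$\mathbb ER_T\le C_{\rm init}+C^{\rm asc}+\sum_{j\in\mathcal N(i^\star)}\Delta_j\left[u_j(\Delta_j,\lfloor\log_2T\rfloor)+\frac4c\right], \tag{6}$$

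*where $C_{\rm init}=\sum_i\Delta_i$ and $C^{\rm asc}=(\max_i\Delta_i)\sum_{i\ne i^\star}\mathbb E\ell_i<\infty$. Hence*

$$\mathbb ER_T=O\left(\sum_{j\in\mathcal N(i^\star)}\bigl[\Delta_j+M_j^{1/a_j}\Delta_j^{-1/a_j}\bigr]\log T\right)+C_{\rm climb}. \tag{7}$$

*The implied constant depends only on the exponents $a_j$ of these neighbors, and $C_{\rm climb}$ is finite and independent of $T$.*

Since $u_j(\Delta_j,q)\le u_j(\Delta_j/2,q)$, inequality (6) implies the finite-time bounds of the source paper. The term $4/c$ equals that paper's bound on its cache charge $C_j^{\rm loc}$.

*Proof.* Initialization costs $C_{\rm init}$. Rounds with a suboptimal leader cost at most $C^{\rm asc}$ in expectation, which is finite by Lemma 4. Any other round with positive regret is a nonforced round led by $i^\star$ that pulls some $j\in\mathcal N(i^\star)$.

Fix such a $j$ and put $u=u_j(\Delta_j,\lfloor\log_2T\rfloor)$. At most $u$ of these pulls occur while $N_j<u$. Consider one with $N_j\ge u$, in epoch $q\le\lfloor\log_2T\rfloor$. Since $u$ is a power of two, $2^{r_j}\ge u\ge u_j(\Delta_j,q)$. The index of $j$ is at least that of $i^\star$, so $E_q(j,i^\star)$ occurs. Epoch $q$ has at most $2^q$ rounds, so the number of pulls in question is at most

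$$u+\sum_{q\ge0}2^q\,\mathbf 1\{E_q(j,i^\star)\}. \tag{8}$$

Lemma 3 now gives (6). For (7), apply Lemma 2 and note that (2) implies

$$\Delta_jh_j(\Delta_j)\le g\Delta_j+(12\cdot4^{1+a_j})^{1/a_j}M_j^{1/a_j}\Delta_j^{-1/a_j}.\qquad\square$$

**Global clock.** After initialization, the source paper's APR-UCB pulls at round $t$ a maximizer of $U_j(r_j,\lfloor\log_2t\rfloor)$ over all arms.

**Corollary 6 (All-arm regret).** *Assume (1) and a unique best arm. In either setting and for all $T\ge K$, APR-UCB satisfies*

$$\mathbb ER_T\le\sum_{j\ne i^\star}\Delta_j\left[u_j(\Delta_j,\lfloor\log_2T\rfloor)+\frac4c\right].$$

*Proof.* With epochs measured in $t$, the argument for (8) counts every pull of $j$, including the first. Apply Lemma 3. □

## 5 CONCLUSION

The regret theorem for APR-LOCAL follows from exchangeability, Chebyshev's inequality and pigeonhole. Clearing the RMM denominators reduces endpoint accuracy to a bound on a symmetric average. Bounding the probability that a leader completes an epoch reduces ascent to a comparison in one round. The source paper's Gaussian lower bound is a separate result and is not treated here.

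## A COMPLETE ENDPOINT PROOF

### A.1 TWO ELEMENTARY BOUNDS

**Lemma 7 (Majorities).** *Let $n$ be odd, and consider $n$ independent events, each of probability at most $\beta\le1/2$. The probability that a majority occur is at most*

$$B_n(\beta)\le\beta\,[4\beta(1-\beta)]^{(n-1)/2}.$$

*Proof.* Realizing the events by thresholding independent uniform variables gives the bound $B_n(\beta)$. For $n$ Bernoulli$(\beta)$ trials, exactly $2^{n-1}$ outcomes have a majority of successes. Each has probability at most $\beta^{(n+1)/2}(1-\beta)^{(n-1)/2}$. □

**Lemma 8 (Signed averages).** *Let $Y_1,\dots,Y_s$ be independent and symmetric with $\mathbb E|Y_n|^{1+a}\le M$, where $0<a\le1$. Let $\sigma_1,\dots,\sigma_s$ be independent fair signs, independent of the $Y_n$. For $y\in\mathbb R$ and $t>0$, the average $Z=s^{-1}\sum_n\sigma_n(Y_n-y)$ satisfies*

$$\mathbb P\{Z\ge t\}=\mathbb P\{Z\le-t\}\le\frac{y^2}{2st^2}+\frac{M}{2s^at^{1+a}}.$$

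*The bound with $y=0$ also holds for $s^{-1}\sum_nY_n$.*

*Proof.* Condition on $|Y_1|,\dots,|Y_s|$. The terms $\sigma_n(Y_n-y)$ are then independent and symmetric, with variances $y^2+Y_n^2$. By symmetry and Chebyshev's inequality, each conditional tail is at most

$$\frac12\min\left\{1,\sum_n\frac{y^2+Y_n^2}{(st)^2}\right\}\le\frac{y^2}{2st^2}+\frac12\sum_n\min\left\{1,\frac{Y_n^2}{(st)^2}\right\}.$$

Use $\min\{1,z^2\}\le|z|^{1+a}$ and take expectations. The last claim holds because $(\sigma_nY_n)_n$ has the law of $(Y_n)_n$. □

### A.2 PROOF OF LEMMA 1

Drop the arm subscript. Put $Y=X-\mu$, let $\alpha_0$ be the all-ones vector, and define

$$W_v(\theta)=\operatorname{med}_H\langle\alpha_v(X-\theta)\rangle_H,\qquad0\le v<m.$$

*Step 1: clear the denominators.* Since $W_0(\theta)=\widehat\mu-\theta$,

$$W_0(\theta)-\langle\alpha_v(X-\theta)\rangle_H=\bigl(\widehat\mu-\langle\alpha_vX\rangle_H\bigr)-\theta\bigl(1-\langle\alpha_v\rangle_H\bigr).$$

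The denominator in (3) is nonnegative. Thus $V_{H,v}\ge\theta$ makes the right side nonnegative. Likewise $V_{H,v}<\theta$ makes it nonpositive, and strictly negative if $\pi(v)>\pi(0)$. By the conventions after (3), these statements also hold when the denominator is zero. Taking medians over $H$ gives

$$U\ge\theta\ \Longrightarrow\ W_v(\theta)\le W_0(\theta)\text{ for some }v\ge1, \tag{9}$$

$$U<\theta\ \Longrightarrow\ (W_0(\theta),-\pi(0))<(W_v(\theta),-\pi(v))\text{ for all }v\ge1, \tag{10}$$

where pairs are ordered lexicographically.

*Step 2: coverage.* Given the magnitudes $|Y_n|$, the vectors $\alpha_0Y,\dots,\alpha_{m-1}Y$ are i.i.d., because each attaches independent fair signs to those magnitudes. The $m$ pairs $(W_v(\mu),-\pi(v))$ are therefore exchangeable. They are also distinct, so pair $0$ is the smallest with probability $1/m$. By (10), $\mathbb P\{U<\mu\}\le1/m$.

*Step 3: accuracy.* Suppose $U\ge\mu+x$. By (9), either $W_0(\mu+x)\ge-4x/5$, or $W_v(\mu+x)\le-4x/5$ for some $v\ge1$. So at least one of the following $m$ conditions holds in a majority of the groups $H$:

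$$\langle Y\rangle_H\ge x/5,\qquad\qquad\langle\alpha_v(Y-x)\rangle_H\le-4x/5\quad(1\le v<m).$$

By (2), a group of size $s\ge h(x)$ has $s\ge g$ and $M/s^a\le(x/4)^{1+a}/12$. Lemma 8 gives

$$\mathbb P\{\langle Y\rangle_H\ge x/5\}\le\frac1{24}\left(\frac54\right)^{1+a}\le\frac{25}{384},$$

$$\mathbb P\{\langle\alpha_v(Y-x)\rangle_H\le-4x/5\}\le\frac{25}{32s}+\frac1{24}\left(\frac5{16}\right)^{1+a}\le\frac{300/g+5}{384}.$$

Both bounds are below $0.3$ when $g=3$ and below $0.15$ when $g=6$. For each fixed condition, the groups are independent. By Lemma 7 and a union bound over the $m$ conditions, $\mathbb P\{U\ge\mu+x\}$ is at most

$$4(0.3)(0.84)^{10}<0.22<\tfrac14\quad\text{(certified)},\qquad 8(0.15)(0.51)^4<0.09<\tfrac18\quad\text{(practical)}.\qquad\square$$

## B THRESHOLD CALCULATION

*Proof of Lemma 2.* Since $1/m\le1/4$, Lemma 7 gives $B_{6n+1}(1/m)\le(3/4)^{3n}\le2^{-n}$. Also $w(z)\le(z+1)^3\le8^z$ for integers $z\ge0$. Therefore

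$$L_{r,q}\le6\lceil\log_2(1/p_{r,q})\rceil+1\le6(4q+3r+2+\log_2c)+1\le24\,[q+\log_2(2c)+r].$$

The inequality in (4) thus holds whenever both $2^r\ge A[q+\log_2(2c)]$ and $2^r\ge Ar$.

Suppose $2^r\ge A[q+\log_2(2cA^2)]$. The first requirement is immediate. For the second, put $y_0=2A\log_2A$, so that $3\le y_0\le\min\{2^r,A^2\}$. Since $y/\log_2y$ increases on $[3,\infty)$,

$$2^r/r\ge y_0/\log_2y_0\ge A.$$

Rounding $A[q+\log_2(2cA^2)]$ up to a power of two at most doubles it. □

## C COMPLETE ASCENT PROOF

*Proof of Lemma 4.* Fix a neighbor $b$ of $i$ with $\mu_b>\mu_i$. Let $\varepsilon$ be half the smallest positive difference between two means. Define

$$n_q=\frac{2^q}{4K},\qquad F_q=\bigl\{|S_j(r)-\mu_j|\ge\varepsilon\text{ for some arm }j\text{ and some }r\text{ with }2^r\ge n_q\bigr\}.$$

*Step 1: late epochs.* For large $r$ we have $r\le k_r=O(r)$, so the group sizes in $S_j(r)$ tend to infinity. By Lemma 8, for large $r$ each group mean misses $\mu_j$ by $\varepsilon$ or more with probability at most $1/64$. Lemma 7 then gives

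$$\mathbb P\{|S_j(r)-\mu_j|\ge\varepsilon\}\le4^{-k_r}\le4^{-r}.$$

Sum this over $j$ and over $2^r\ge n_q$, and recall from Lemma 2 that the thresholds grow at most linearly in $q$. We obtain a deterministic $q_0\ge1$ such that, for all $q\ge q_0$,

$$\mathbb P(F_q)\le2K/n_q^2,\qquad n_q\ge u_j(\mu_b-\mu_j,q)\quad\text{for all }j\text{ with }\mu_j\le\mu_i. \tag{11}$$

*Step 2: one round.* Suppose $q\ge q_0$ and $\ell_i\ge2^{q+1}$, so all $2^q$ rounds of epoch $q$ of leader $i$ take place. No two consecutive occurrences of $i$ are forced, so at least half of these rounds are nonforced. Some arm $j$, possibly $i$ itself, is pulled in at least $2^{q-1}/K=2n_q$ of the nonforced rounds. Consider the last such round, and let it be the $s$-th led by $i$.

Just before this round, $N_j\ge2n_q$, counting the initialization pull. The forced pulls give $N_i\ge\lceil s/(\gamma+1)\rceil\ge2^q/K\ge2n_q$. Hence both $2^{r_j}$ and $2^{r_i}$ are at least $n_q$. Because $i$ leads and $j$ is selected,

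$$S_i(r_i)\ge S_j(r_j),\qquad U_j(r_j,q)\ge U_b(r_b,q).$$

If $\mu_j>\mu_i$, then $\mu_j-\mu_i\ge2\varepsilon$, and the first inequality implies $F_q$. If $\mu_j\le\mu_i$, the second inequality and (11) imply $E_q(j,b)$. Thus

$$\{\ell_i\ge2^{q+1}\}\subseteq F_q\cup\bigcup_{j:\,\mu_j\le\mu_i}E_q(j,b). \tag{12}$$

*Step 3: sum the tail.* Group the terms of $\mathbb E\ell_i=\sum_{n\ge1}\mathbb P\{\ell_i\ge n\}$ dyadically. By (11), (12) and Lemma 3,

$$\mathbb E\ell_i\le2^{q_0+1}+\sum_{q\ge q_0}2^{q+1}\,\mathbb P\{\ell_i\ge2^{q+1}\}\le2^{q_0+1}+64K^3+\frac{8K}c<\infty.\qquad\square$$
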